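# Neural Bandit with Arm Group Graph: Near-Optimal Regret for Every Context Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

In the arm group graph model of Qi, Ban and He, each of $N$ groups draws its arms from an unknown distribution. These distributions determine a graph, and rewards are linear in the gradient features of a graph neural network. Their regret bound is $\widetilde O(\widetilde d\sqrt T)$, where $\widetilde d$ is an effective dimension. Elimination methods reach $\widetilde O(\sqrt{\widetilde dT})$ when the features are known, but this rate can be far from optimal for a given distribution.

We give one algorithm that is nearly minimax optimal for every distribution separately. Without knowing the distributions or the graph, it matches the best algorithm that knows both, up to polylogarithmic factors and an additive $\widetilde O(\sqrt T)$, for constant norm and Lipschitz parameters. This holds for every horizon, number of groups and feature dimension, and for every star-shaped reward class. On an explicit instance the regret is $\widetilde O(T^{3/4})$, whereas no bound based on the effective dimension and the number of arms can be below order $T^{13/16}$.

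## 1 Introduction

A contextual bandit learner repeatedly chooses among arms described by feature vectors and sees only the reward of its choice. Qi, Ban and He [1] consider arms that come in correlated groups. Their algorithm, AGG-UCB, estimates a graph on the groups and passes it to a graph neural network (GNN). Their main theorem [1, Theorem 5.5] bounds the regret by

$$\widetilde O\big(\widetilde d\sqrt T+S\sqrt{\widetilde dT}+B_4\sqrt T\big)$$

at unit regularization. Here $S$ bounds the norm of the reward parameter and $B_4$ accounts for graph estimation.

With known features, the leading term can be reduced to $\widetilde O(\sqrt{\widetilde dT})$ [3, 4], and some context distributions force this rate [6]. However, two distributions with the same effective dimension can have polynomially different minimax regrets. This can happen when there are many groups and the horizon is short relative to the dimension, which is the regime that motivates neural models.

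We therefore replace the effective dimension by the smallest possible benchmark. Let $\mathfrak R_T(\mathcal D,\mathcal K)$ be the minimax regret over a reward class $\mathcal K$ for an oracle that is told the context distribution $\mathcal D$, and hence the graph. Our algorithm, AGG-Sim, knows neither, and achieves

$$R(T)\le \widetilde O\big(\mathfrak R_T(\mathcal D,\mathcal K)+\sqrt T\big)\qquad\text{for every }\mathcal D .$$

The contributions are as follows.

- **Comparison of distributions.** A distribution of arm sets and a sample of size $n$ from it offer nearly the same trade-offs between reward and information over $n$ rounds, in any dimension (Lemma 5.2).
- **Emulation.** Such a comparison lets any bandit policy for one distribution be run on the other, with synthetic rewards (Lemma 5.4).
- **Regret bound.** Applying the emulation in both directions gives the main result (Theorem 5.6).
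- **Separation.** The gain over effective-dimension bounds can be polynomial in $T$ (Proposition 6.1).

The result is statistical. AGG-Sim solves a minimax planning problem $O(\log T)$ times, and we do not claim that this takes polynomial time. The bound is in expectation, it uses the Gaussian noise of the model, and its ratio to the oracle grows linearly with $S$ and with a Lipschitz parameter $\kappa$.

Section 2 reviews earlier work, Section 3 defines the problem, and Section 4 describes the algorithm. Section 5 contains the analysis and Section 6 the separation. Two auxiliary proofs are in the appendix.

## 2 Related Works

**Worst-case bounds.** AGG-UCB builds on NeuralUCB [2]. Square-root dependence on the dimension is known for kernel [3], neural [4], GNN [5] and linear [6] bandits with finitely many arms. SquareCB [7] gives the dimension-free rate $O(\sqrt N\,T^{3/4})$, and Jin [8] determines the linear rate for adaptively chosen arm sets up to logarithms. These results do not give optimality for a specified context distribution. Every guarantee that is valid in our model is an upper bound on $\mathfrak R_T$, so it passes to AGG-Sim through Theorem 5.6.

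**Unknown context distributions.** The closest work is that of Hanna, Yang and Fragouli [9], who reduce stochastic contexts to a single linear bandit and obtain $\widetilde O(d\sqrt T)$ regret. Their reduction keeps only the mean feature of a policy and preserves worst-case bounds. Ours also keeps the information matrix and preserves the minimax regret of each distribution.

Exploration designs are learned from sampled contexts in [10, 11]. Asymptotically optimal gap-dependent regret for finitely many contexts is studied in [12]. In classification, competing with a learner that knows the marginal is called smart learning [13], and it is impossible in general (see [14]).

**Borrowed tools.** Our arm selection rule combines Blackwell approachability [15] with the matrix exponential potential [16]. The synthetic rewards use the classical comparison and splitting of Gaussian experiments [17, 18, 19]. Lemma 5.2 adapts the PAC-Bayes proof of margin bounds [20].

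## 3 Problem Definition and Notation

We use the setting of [1, Section 5], with $N,T\ge2$. In round $t$ the learner receives $X_t=(x_{1,t},\dots,x_{N,t})$, one arm per group. The $X_t$ are i.i.d. with unknown law $\mathcal D$ and marginals $\mathcal D_c$. Arms within a round may be dependent.

Let $k_{\mathcal G}$ be a kernel with $k_{\mathcal G}(x,x)\le1$, and let $\mu_c=\mathbb E_{x\sim\mathcal D_c}k_{\mathcal G}(\cdot,x)$. The true graph has adjacency matrix
$$A^*_{cc'}=\langle\mu_c,\mu_{c'}\rangle/N .$$

Let $\phi(A,c,x)\in\mathbb R^p$ be the gradient, at a fixed initialization, of the $k$-hop network of [1] for arm $x$ of group $c$ under graph $A$. We normalize it so that $\|\phi\|\le1$. Choosing group $c$ gives the reward
$$r_t=h(c,x_{c,t})+\xi_t,\qquad h(c,x)=\langle\theta,\phi(A^*,c,x)\rangle,$$
where the $\xi_t\sim\mathcal N(0,1)$ are independent. This is the representation of [1, Lemma 5.1] at initialization, which we take as the model.

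The parameter $\theta$ lies in a known set $\mathcal K$ contained in the ball of radius $S\ge1$. In [1], $\mathcal K$ is the whole ball. The regret and the oracle benchmark are
$$R(T)=\mathbb E\sum_{t=1}^T\Big[\max_c h(c,x_{c,t})-h(c_t,x_{c_t,t})\Big],\qquad
\mathfrak R_T(\mathcal D,\mathcal K)=\inf_\pi\sup_{\theta\in\mathcal K}R(T).$$
The infimum is over all randomized policies, which may depend on $\mathcal D$.

A *menu* is a tuple $Z=(z^1,\dots,z^N)$ of vectors in the unit ball. It may carry a label that the policy can read, such as the raw contexts. Put $G_v(Z)=\max_c v^\top z^c$. For a law $Q$ on menus, $R^\pi_Q(\theta)$ is the expected regret of $\pi$ over $n$ rounds, with i.i.d. menus from $Q$ and rewards $\mathcal N(\theta^\top z,1)$.

Throughout,
$$\delta=(2NT)^{-4},\qquad \ell=\log(1/\delta)\ge8,\qquad \alpha=n^{-1/2},\qquad 16\le n\le T.$$
The letter $C$ denotes universal constants, and $\widetilde O$ hides powers of $\ell$. The positive part of a symmetric matrix $U$ is $U_+$.

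## 4 Proposed AGG-Sim Framework

### 4.1 Overview

AGG-Sim builds a simulated bandit problem from past contexts and finds a minimax policy for it. It then uses the real rounds to imitate that policy. The network enters only through $\phi$ and is not trained. The parameters $a,\sigma,\rho$ are fixed in (2).

**Algorithm 1 (AGG-Sim).** Play arbitrarily for 32 rounds and set $t=32$. While $t<T$:

1. Set $n=\lfloor t/2\rfloor$ and compute $\widehat A$ from $X_1,\dots,X_n$.
2. Let $\widehat P$ be the uniform law on the menus $(\phi(\widehat A,c,x_{c,i}))_{c\le N}$, $n<i\le2n$, labelled by $i$.
3. Choose a policy $\widehat\pi$ that minimizes $\sup_{\theta\in\mathcal K}R^{\pi}_{\widehat P}(\theta/(\rho\sigma))$ to within $1/(\rho\sigma)$.
4. Run Emulate$(\widehat\pi,\widehat P)$ for the next $n$ rounds, stopping at time $T$. Give it the menus formed with $\widehat A$. Give it each reward $r$ in the form $r/\rho+\sqrt{1-\rho^{-2}}\,\xi'$, with a fresh $\xi'\sim\mathcal N(0,1)$.
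5. Set $t\leftarrow t+n$.

The choice in step 3 can be made measurable. By Pinsker's inequality, the regret of a policy that reads labels is continuous in the stored vectors, uniformly over policies and bounded parameters. It therefore suffices to fix one policy for each cell of a fine finite partition of the possible stored vectors.

### 4.2 Arm Group Graph Estimation

We use the plug-in estimate
$$\widehat\mu_c=\frac1n\sum_{i\le n}k_{\mathcal G}(\cdot,x_{c,i}),\qquad \widehat A_{cc'}=\langle\widehat\mu_c,\widehat\mu_{c'}\rangle/N.$$

### 4.3 Emulation Module

In high dimension, no real arm need be close to the arm that the simulated policy requests. We match the two sequences of arms only in aggregate. A vector $u_t$ records the difference of the feature sums, which controls reward. A matrix $D_t$ records the shortfall of information. A pair $(B_t,b_t)$ stores the information that has been collected but not yet passed on.

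**Algorithm 2 (Emulate$(\pi,Q)$).** Set $u_0=0$, $D_0=0$, $B_0=I$, and draw $b_0\sim\mathcal N(0,I)$. Write $W_t=3n+\operatorname{tr}(e^{D_t}-I)$. For $t=1,\dots,n$:

1. Set
$$v_t=\frac{u_{t-1}}{\sqrt{n+\|u_{t-1}\|^2}},\qquad H_t=\frac{(e^{D_{t-1}}-I)_+}{W_{t-1}}.$$
2. From the real menu $Z_t$, play the first arm $z_t$ that maximizes $\alpha v_t^\top z+z^\top H_tz/16$. Observe $r_t$.
3. Draw $\widetilde Z_t\sim Q$ and show it to $\pi$, which chooses an arm $\widetilde z_t$.
4. Set $u_t=u_{t-1}+\widetilde z_t-z_t$ and $D_t=D_{t-1}+a\widetilde z_t\widetilde z_t^\top-z_tz_t^\top/4$.
5. Set $B'=B_{t-1}+z_tz_t^\top$, $b'=b_{t-1}+r_tz_t$, $y=\widetilde z_t/\sigma$ and $B_t=B'-yy^\top$.
6. If $B_t\succ0$, draw $\zeta_t\sim\mathcal N(0,1)$, give $\pi$ the reward
$$\widetilde r_t=y^\top B'^{-1}b'+\sqrt{1-y^\top B'^{-1}y}\;\zeta_t,$$
and set $b_t=b'-y\widetilde r_t$. Otherwise the emulation *fails*, and $\pi$ receives reward $0$ from this round on.

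## 5 Theoretical Analysis

Besides $\|\phi\|\le1$, we use one property of the network.

**Assumption 5.1.** There is a known $L_\phi$ such that, for all $c,x$ and all symmetric $A,A'$ with entries in $[-1/N,1/N]$,
$$\|\phi(A,c,x)-\phi(A',c,x)\|\le L_\phi\|e_c^\top(A^k-A'^k)\|.$$
We write $\kappa=kL_\phi/\sqrt N$.

The network's output for group $c$ depends on the graph only through the row $e_c^\top A^k$. The assumption therefore holds for bounded contexts whenever the activation and its derivative are Lipschitz, as in [1, Assumption 5.2]. A constant of the same kind enters $B_4$ in [1].

### 5.1 Comparing Menu Distributions

For a law $P$ on menus, define
$$\Psi_P(v,H)=\mathbb E_P\max_c\big[\alpha v^\top z^c+(z^c)^\top Hz^c\big].$$
Let $M=256\ell$ and $\Lambda=C_0\ell^2$, where $C_0\ge1$ is a sufficiently large universal constant. We say that $P$ *covers* $Q$ if, for all $\|v\|\le1$ and all $H\succeq0$ with $\operatorname{tr}H\le1$,
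$$|\mathbb E_PG_v-\mathbb E_QG_v|\le\Lambda\alpha,\qquad \Psi_Q(v,H)\le\Psi_P(v,MH)+\Lambda/n. \tag{1}$$

**Lemma 5.2.** Let $\widehat P$ be the empirical law of $n$ independent menus from any law $P$. With probability at least $1-T\delta$, the laws $P$ and $\widehat P$ cover each other.

The proof is in Appendix A. The parameters of the algorithm are
$$a=\frac1{48M},\qquad \sigma^2=\frac{4\Lambda}a,\qquad \rho=12S(1+\kappa)\ell. \tag{2}$$
We also put $\Gamma=\rho\sigma^2\le CS(1+\kappa)\ell^4$.

### 5.2 Bounding the Emulation Error

We first show that the real arms keep up with the simulated ones.

**Lemma 5.3.** Suppose that the real menus are i.i.d. from $P$ and that $P$ covers $Q$. For every $\pi$ and every reward mechanism, with probability at least $1-\delta$, the emulation never fails and $\|u_n\|\le2\Lambda\sqrt n$.

**Proof.** The matrix $D_t$ has rank at most $2n$, and every eigenvalue of $e^{D_t}-I$ exceeds $-1$. Hence $W_t\ge n+\operatorname{tr}(e^{D_t}-I)_+$. This gives
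$$W_t\ge\max\{n,e^{\lambda_{\max}(D_t)}\},\qquad \operatorname{tr}H_t\le1,\qquad H_t\preceq \frac{e^{D_{t-1}}}{W_{t-1}}\preceq H_t+\frac In .$$

Let $\psi(u)=\sqrt{1+\|u\|^2/n}$ and $\Phi_t=W_te^{\psi(u_t)}$. Fix a round and drop its subscript. Put $q=z^\top Hz$ and $\widetilde q=\widetilde z^\top H\widetilde z$, which lie in $[0,1]$. Since $\nabla\psi(u_{t-1})=\alpha v$ and $\nabla^2\psi\preceq I/n$,
$$\psi(u_t)-\psi(u_{t-1})\le\alpha v^\top(\widetilde z-z)+2/n .$$

The increment $U=a\widetilde z\widetilde z^\top-zz^\top/4$ satisfies $\|U\|\le1$ and $U^2\preceq2a^2\widetilde z\widetilde z^\top+zz^\top/8$. Thus
$$e^U\preceq I+U+U^2\preceq I+2a\widetilde z\widetilde z^\top-zz^\top/8 .$$
The Golden–Thompson inequality, $\operatorname{tr}e^{D+U}\le\operatorname{tr}(e^De^U)$, now gives
$$W_t/W_{t-1}\le1+2a\widetilde q-q/8+1/n.$$
Therefore $\Phi_t/\Phi_{t-1}\le e^{Y+3/n}$, where $Y=\alpha v^\top(\widetilde z-z)+2a\widetilde q-q/8$.

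We have $|Y|\le1$ and $Y^2\le12/n+12a^2\widetilde q+3q/64$. Using $e^Y\le1+Y+Y^2$,
$$e^Y\le1+\big[\alpha v^\top\widetilde z+3a\widetilde q\big]-\big[\alpha v^\top z+q/16\big]+12/n .$$
Condition on all earlier rounds. Whatever $\pi$ does, the first bracket has mean at most $\Psi_Q(v,3aH)$. By step 2, the second has mean $\Psi_P(v,H/16)$. Since $3aM=1/16$, (1) yields
$$\mathbb E[\Phi_t\mid\text{past}]\le e^{(\Lambda+15)/n}\,\Phi_{t-1}.$$

As $\Phi_0=3ne$, Ville's inequality shows that with probability at least $1-\delta$, for all $t\le n$,
$$\log\Phi_t\le\log(3ne)+\Lambda+15+\ell\le2\Lambda.$$
On this event $\|u_t\|\le2\Lambda\sqrt n$ and $D_t\preceq2\Lambda I$. The latter implies
$$\sigma^{-2}\sum_{s\le t}\widetilde z_s\widetilde z_s^\top\preceq\frac1{4\Lambda}\Big(2\Lambda I+\frac14\sum_{s\le t}z_sz_s^\top\Big).$$
Hence $B_t=I+\sum_{s\le t}(z_sz_s^\top-\sigma^{-2}\widetilde z_s\widetilde z_s^\top)\succeq I/2$ for all $t$. $\blacksquare$

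The next lemma transfers regret from the simulated problem to the real one.

**Lemma 5.4.** Suppose that the real menus are i.i.d. from $P$ and that $P$ covers $Q$. Suppose that each real reward is Gaussian with unit variance and mean within $\varepsilon$ of $\theta^\top z_t$, where
$$\|\theta\|^2+n\varepsilon^2\le1/(8\ell).$$
Then Emulate$(\pi,Q)$ satisfies
$$\mathbb E\sum_{t=1}^n\big[G_\theta(Z_t)-\theta^\top z_t\big]\le e\,\sigma R_Q^\pi(\theta/\sigma)+C\Lambda\|\theta\|\sqrt n .$$

**Proof.** First consider an ideal run, in which $b_0\sim\mathcal N(\theta,I)$ and the reward means are exactly $\theta^\top z_t$. Let $\mathcal F_t$ be generated by the real and simulated menus, the randomness of $\pi$, and the synthetic rewards through round $t$. It does not include the real rewards. We claim that, until failure,
$$b_t\mid\mathcal F_t\sim\mathcal N(B_t\theta,B_t). \tag{3}$$

This holds for $t=0$. Assume it for $t-1$, and condition further on the new menus and the new randomness of $\pi$. These are independent of $(\mathcal F_{t-1},b_{t-1})$. Together with $\mathcal F_{t-1}$ they determine $z_t$ and $\widetilde z_t$, because steps 1–4 use the real rewards only through earlier synthetic rewards.

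Under this conditioning $b'\sim\mathcal N(B'\theta,B')$. The pair $(b',\widetilde r_t)$ is jointly Gaussian, with
$$\mathbb E\widetilde r_t=y^\top\theta,\qquad \operatorname{Var}\widetilde r_t=1,\qquad \operatorname{Cov}(b',\widetilde r_t)=y .$$
So $b_t=b'-y\widetilde r_t$ is independent of $\widetilde r_t$, with mean $B_t\theta$ and covariance $B_t$. This proves (3). It also shows that, until failure, $\pi$ faces exactly the bandit problem with menu law $Q$ and parameter $\theta/\sigma$.

Let $F$ be the sum in the statement. Then
$$F=\sum_t\big[G_\theta(Z_t)-G_\theta(\widetilde Z_t)\big]+\sum_t\big[G_\theta(\widetilde Z_t)-\theta^\top\widetilde z_t\big]+\theta^\top u_n .$$
By (1), the first sum has mean at most $\Lambda\|\theta\|\sqrt n$. The second has nonnegative terms, so its mean on the event of Lemma 5.3 is at most $\sigma R^\pi_Q(\theta/\sigma)$. On that event the last term is at most $2\Lambda\|\theta\|\sqrt n$. Off that event, the last two terms contribute at most $4n\|\theta\|\delta$ to the mean. In the ideal run, therefore,
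$$\mathbb EF\le\sigma R^\pi_Q(\theta/\sigma)+C\Lambda\|\theta\|\sqrt n.$$

The actual run differs only in the means of $b_0$ and of the real rewards. The squared differences sum to at most $\|\theta\|^2+n\varepsilon^2$. Since $0\le F\le2n\|\theta\|$, Lemma B.1 completes the proof. $\blacksquare$

### 5.3 Bounding the Graph Estimation Error

**Lemma 5.5.** With probability at least $1-N\delta$, for all $c$ and $x$,
$$\|\phi(\widehat A,c,x)-\phi(A^*,c,x)\|\le\varepsilon_0:=4\kappa\sqrt{\ell/n}.$$

**Proof.** The quantity $\|\widehat\mu_c-\mu_c\|$ has mean at most $n^{-1/2}$, and changing one sample changes it by at most $2/n$. By McDiarmid's inequality, with probability at least $1-N\delta$ it is at most $\eta=2\sqrt{\ell/n}$ for every $c$.

The entries of $E=\widehat A-A^*$ are then at most $2\eta/N$ in absolute value. So $E$ has row norms at most $2\eta/\sqrt N$ and operator norm at most $2\eta$. Both $\widehat A$ and $A^*$ have row norms at most $1/\sqrt N$ and operator norm at most $1$. Hence each term of
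$$e_c^\top\big(\widehat A^k-(A^*)^k\big)=\sum_{i=0}^{k-1}e_c^\top\widehat A^{\,i}E(A^*)^{k-1-i}$$
has norm at most $2\eta/\sqrt N$. Now apply Assumption 5.1. $\blacksquare$

### 5.4 Regret Bound

**Theorem 5.6.** Under Assumption 5.1, for every $\mathcal D$ and every $\theta\in\mathcal K$, AGG-Sim satisfies
$$R(T)\le C\ell\,\Gamma\,\mathfrak R_T(\mathcal D,\mathcal K/\Gamma)+CS\big(\ell^2+\kappa\sqrt\ell\big)\sqrt T .$$
In particular, if $\mathcal K$ is star-shaped about the origin, then
$$R(T)\le CS(1+\kappa)\log^5(2NT)\,\Big(\mathfrak R_T(\mathcal D,\mathcal K)+\sqrt T\Big).$$

**Proof.** Fix an epoch of length $n$. If it is the last one, extend it to full length, which can only increase the regret.

Given $\widehat A$, let $P$ be the law of the menu $(\phi(\widehat A,c,x_c))_c$ for $X\sim\mathcal D$, labelled by $X$. The stored menus and the menus of the epoch are independent draws from $P$. Condition on the earlier rounds and assume the events of Lemmas 5.2 and 5.5. Their failure adds at most $2nS(N+T)\delta\le S$ to the expected regret.

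Write $\mathfrak R=\mathfrak R_T(\mathcal D,\mathcal K/\Gamma)$. The following bounds hold for all $\theta\in\mathcal K$.

*Step 1: from the true graph to the estimated graph.* Let $\pi^*$ be an oracle policy whose worst-case regret over $\mathcal K/\Gamma$ is at most $\mathfrak R+1/\Gamma$. The same bound holds over its first $n$ rounds. By reading labels, $\pi^*$ is also a policy for $P$.

At parameter $\theta/\Gamma$, replacing $A^*$ by $\widehat A$ changes each reward mean by at most $S\varepsilon_0/\Gamma$. By (2),
$$\frac{S^2(1+n\varepsilon_0^2)}{\rho^2}\le\frac1{8\ell}. \tag{4}$$
Since $\Gamma\ge\rho$, Lemma B.1 applies to the regret measured with the true features. Measuring it with the estimated features changes it by at most $2nS\varepsilon_0/\Gamma$. Thus
$$R_P^{\pi^*}(\theta/\Gamma)\le e\,\mathfrak R+\frac{e+2nS(\varepsilon_0+\delta)}\Gamma. \tag{5}$$

*Step 2: from the distribution to the sample.* The procedure Emulate$(\pi^*,P)$, run on menus from $\widehat P$, is a randomized policy that does not depend on $\theta$. The learner cannot construct it, but it is one of the competitors in step 3 of Algorithm 1. Since $\widehat P$ covers $P$, Lemma 5.4 with $\varepsilon=0$ gives
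$$R^{\widehat\pi}_{\widehat P}\Big(\frac\theta{\rho\sigma}\Big)\le e\sigma\sup_{\theta'\in\mathcal K}R_P^{\pi^*}(\theta'/\Gamma)+\frac{C\Lambda S\sqrt n}{\rho\sigma}. \tag{6}$$

*Step 3: from the sample to the real rounds.* The rescaled rewards are Gaussian with unit variance, and their means are within $S\varepsilon_0/\rho$ of $(\theta/\rho)^\top z_t$. Since $P$ covers $\widehat P$ and (4) holds, Lemma 5.4 applies with parameter $\theta/\rho$. Multiplying by $\rho$ and returning to the true features, the regret of the epoch is at most
$$e\rho\sigma\,R^{\widehat\pi}_{\widehat P}\Big(\frac\theta{\rho\sigma}\Big)+C\Lambda S\sqrt n+2nS\varepsilon_0 .$$
By (5) and (6), this is at most
$$e^3\Gamma\mathfrak R+CS(\ell^2+\kappa\sqrt\ell)\sqrt n.$$

The epoch lengths grow geometrically. There are $O(\ell)$ epochs, and the sum of $\sqrt n$ over them is $O(\sqrt T)$. The initial rounds cost at most $64S$. This proves the first bound. The second follows because $\mathcal K/\Gamma\subseteq\mathcal K$ for star-shaped $\mathcal K$. $\blacksquare$

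**Optimality.** By definition, no algorithm has worst-case regret over $\mathcal K$ below $\mathfrak R_T(\mathcal D,\mathcal K)$. The additive term can also be absorbed when $\mathcal K$ contains the unit ball. Let
$$w=\sup_{\|v\|\le1}\mathbb E[G_v+G_{-v}]$$
be the largest expected spread of a true menu in one direction.

Under the parameters $\pm v/(2\sqrt T)$, the laws of the history are within total variation $1/2$, by Pinsker's inequality. Given any history, the two expected one-round regrets are nonnegative and sum to $\mathbb E[G_v+G_{-v}]/(2\sqrt T)$. Hence $\mathfrak R_T\ge w\sqrt T/8$. When $S$, $\kappa$ and $1/w$ are bounded, AGG-Sim is therefore within a factor $O(\log^5(NT))$ of the oracle.

**Comparison with [1].** Let $\gamma_T$ be the supremum of $\log\det(I+\sum_{t\le T}\phi_t\phi_t^\top)$ over $T$ feasible true feature vectors. This is the worst-case version of $\widetilde d\log(1+T)$.

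With known features, bounded rewards and a parameter in the unit ball, SupKernelUCB has regret $\widetilde O(\sqrt{(1+\gamma_T)T})$ [3]. Conditioning on $\max_t|\xi_t|\le2\sqrt\ell$ extends this to Gaussian noise. Since $\mathcal K/\Gamma$ lies in the unit ball, Theorem 5.6 gives
$$R(T)=\widetilde O\big(S(1+\kappa)\sqrt{(1+\gamma_T)T}\big).$$
So the term linear in the effective dimension disappears. The next section shows that the theorem can give much more.

## 6 A Polynomial Separation

Take $\phi(A,c,x)=e_c\otimes x$ with $x\in\mathbb R^d$. This is the group-aware embedding of [1] with a linear read-out, so $\kappa=0$. Let $\mathcal K$ be the unit ball, and write $\theta=(\theta_c)_{c\le N}$.

We compare two laws with independent arms. Under $\mathcal D^{\rm dense}$, each arm is uniform on $\{\pm d^{-1/2}\}^d$. Under $\mathcal D^{\rm basis}$, each arm is uniform on $\{e_1,\dots,e_d\}$. In both cases every group has second-moment matrix $I/d$.

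**Proposition 6.1.**

(a) For every $d$, $\mathfrak R_T(\mathcal D^{\rm dense},\mathcal K)=\widetilde O(T^{3/4}+N\sqrt T)$.

(b) If $N\ge8$ and $Nd^2\le T$, then $\mathfrak R_T(\mathcal D^{\rm basis},\mathcal K)\ge\sqrt{NdT}/32$.

Part (a) uses the known fact that a regression norm can be estimated with far fewer samples than the regression vector [22]; see [23] for a related use in best-arm identification. Part (b) follows the standard argument of [24].

**Proof of (a).** The variable $h_c=\theta_c^\top x_c$ is sub-Gaussian with variance proxy $\|\theta_c\|^2/d$. For any set $\mathcal J$ of groups, therefore,
$$\mathbb E\max_{c\in\mathcal J}|h_c|\le C\sqrt{\ell/d}\,\max_{c\in\mathcal J}\|\theta_c\|. \tag{7}$$
Every round thus costs at most $C\sqrt{\ell/d}$, which settles the case $d\ge\sqrt T$. Otherwise put $\tau=d/\sqrt T$ and $m=\lceil C_1\sqrt{dT}\rceil$, with $C_1$ a large constant.

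From $m$ plays of group $c$, form $\widehat\theta=(d/m)\sum_s r_sx_s$, which is unbiased for $\theta_c$. For a unit vector $v$, the fourth-moment bound for Rademacher sums gives $\mathbb E[r^2(v^\top x)^2]\le1/d+3/d^2$. Hence $\operatorname{Cov}\widehat\theta\preceq(4d/m)I$. The inner product of two independent copies has mean $\|\theta_c\|^2$ and variance at most
$$\frac{8d\|\theta_c\|^2}m+\frac{16d^3}{m^2}\le\frac{(\tau+\|\theta_c\|^2)^2}{64}.$$
By Chebyshev's inequality, the median of $O(\ell)$ repetitions has error at most $(\tau+\|\theta_c\|^2)/4$ for all groups, with probability at least $1-\delta$. This screening takes $O(N\ell m)$ rounds and costs $\widetilde O(N\sqrt T)$.

Keep the groups whose estimate is at least $\tau$. Kept groups have $\|\theta_c\|^2\ge\tau/2$, so there are at most $2/\tau$ of them. Dropped groups have $\|\theta_c\|^2\le2\tau$.

From now on, use only the kept groups and one dropped group, if there is one. This lowers the best available mean by at most twice the largest $|h_c|$ among dropped groups. By (7), the total cost is $\widetilde O(T\sqrt{\tau/d})=\widetilde O(T^{3/4})$.

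The remaining problem has dimension $d'\le d(2/\tau+1)\le3\sqrt T$. For oblivious menus of at most $N$ unit-ball arms, a unit-ball parameter and unit sub-Gaussian noise, expected regret $\widetilde O(\sqrt{d'T})$ is achievable [6, Theorem 1]. This is again $\widetilde O(T^{3/4})$. $\blacksquare$

**Proof of (b).** Let $\epsilon=\frac14\sqrt{Nd/T}$. Declare each coordinate $i=(c,j)$ good independently with probability $1/N$. Set $\theta_i=\epsilon$ if $i$ is good and $\theta_i=0$ otherwise. Each round then offers a good arm with probability at least $1-1/e$.

Let $n_i$ be the number of plays of $i$. Write $\mathbb E^1_i$ and $\mathbb E_i^0$ for expectation given that $i$ is good and not good, respectively. Then $\sum_i\mathbb E_i^0n_i\le2T$. By Pinsker's inequality, the two conditional laws of the history are within total variation $\frac\epsilon2\sqrt{\mathbb E_i^0n_i}$. Given the past, $i$ is played with probability at most $1/d$, so
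$$\mathbb E_i^1n_i\le\mathbb E_i^0n_i+\frac{T\epsilon}{2d}\sqrt{\mathbb E_i^0n_i}.$$
By Cauchy–Schwarz, the expected number of good plays is
$$\frac1N\sum_i\mathbb E^1_in_i\le\frac{2T}N+\frac{T\epsilon}{2Nd}\sqrt{2NdT}\le0.43\,T.$$

Finally, $\Pr(\|\theta\|>1)\le d\epsilon^2\le1/16$, and the regret never exceeds $\epsilon T$. Therefore
$$\mathfrak R_T\ge(1-1/e-0.43-1/16)\,\epsilon T\ge\epsilon T/8. \qquad\blacksquare$$

Now let $T=2^{8j}$ with $j\ge2$, and take $N=T^{1/4}$ and $d=T^{3/8}$. Both supports contain an orthonormal basis, so both laws have $\gamma_T=Nd\log(1+T/(Nd))$.

Consider any valid regret bound that depends only on $N$, $T$, $S$, the dimension, the second moments and $\gamma_T$. It takes the same value on the two laws, and by (b) that value is at least $T^{13/16}/32$. By (a) and Theorem 5.6, AGG-Sim has regret $\widetilde O(T^{3/4})$ on $\mathcal D^{\rm dense}$, without being told the distribution.

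## 7 Conclusion

In the arm group graph model with constant $S$ and $\kappa$, knowing the group distributions and the graph saves at most polylogarithmic factors and an additive $\widetilde O(\sqrt T)$ in minimax regret. This holds for each distribution, at every horizon and for any number of groups. It remains open whether the factor $S(1+\kappa)$ can be removed, and for which reward classes the planning step can be done in polynomial time.

## Appendix A. Lemma for Sampled Menus

**Proof of Lemma 5.2.**

*The linear part.* The dual Sudakov inequality [21, Section 3.3] states the following. For any seminorm $\|\cdot\|_*$ on $\mathbb R^p$, the Euclidean unit ball has an $\epsilon$-cover in that seminorm of log-cardinality at most $C(\mathbb E\|g\|_*/\epsilon)^2$, where $g\sim\mathcal N(0,I)$.

Take $\|v\|_*=\max|v^\top z|$, with the maximum over the $nN$ sampled vectors. Then $\mathbb E\|g\|_*\le C\sqrt\ell$, and $|G_v-G_{v'}|\le\|v-v'\|_*$ on the sample. Symmetrization, Dudley's entropy bound and McDiarmid's inequality give, with probability at least $1-\delta$,
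$$\sup_{\|v\|\le1}|\mathbb E_PG_v-\mathbb E_{\widehat P}G_v|\le C\alpha\Big(1+\int_\alpha^1\frac{\sqrt\ell}\epsilon\,d\epsilon+\sqrt\ell\Big)\le C\alpha\ell^{3/2}. \tag{8}$$

*The quadratic part.* Put $\Delta_v(c)=G_v(Z)-v^\top z^c\ge0$ and $q_c=(z^c)^\top Hz^c$. Define
$$J_{v,H}(Z)=\max_c\big[q_c-\alpha\Delta_v(c)\big]\ge0 .$$
Then $\Psi_P(v,H)=\alpha\mathbb E_PG_v+\mathbb E_PJ_{v,H}$, and $J_{v,H}\le1$ when $\operatorname{tr}H\le1$.

Fix a level $\beta$ in $\mathcal B=\{2^j/n:j\ge0\}\cap(0,1]$. For $\omega=(w,g)\in\mathbb R^p\times\mathbb R^p$, let
$$E_\omega=\big\{Z:\ (g^\top z^c)^2>\beta/2+\alpha\Delta_w(c)\text{ for some }c\big\}.$$
Define
$$\nu_{v,H}=\mathcal N(v,\tau_1^2I)\otimes\mathcal N(0,H+\tau_2^2I),\qquad \tau_1=\frac\beta{32\alpha\sqrt\ell},\qquad \tau_2^2=\frac\beta{32\ell}.$$
For $\|v\|\le1$ and $\operatorname{tr}H\le1$, using $\beta\ge1/n$,
$$\mathrm{KL}(\nu_{v,H}\,\|\,\nu_{0,0})\le\frac1{2\tau_1^2}+\frac1{2\tau_2^2}\le\frac{528\,\ell}\beta. \tag{9}$$

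Fix $Z$ and draw $\omega\sim\nu_{v,H}$. Gaussian tail bounds show that, except with probability $4N\delta^2\le\delta$, for all $c$,
$$\alpha|\Delta_w(c)-\Delta_v(c)|\le\beta/8,\qquad (g^\top z^c)^2\le4\ell q_c+\beta/8. \tag{10}$$

Suppose that $J_{v,H}(Z)>\beta$, and let $c$ attain the maximum. The variable $g^\top z^c$ is a centered Gaussian with variance at least $q_c$, so $(g^\top z^c)^2\ge q_c$ with probability at least $0.31$. Together with (10), this implies $Z\in E_\omega$. Conversely, $Z\in E_\omega$ and (10) imply $J_{v,4\ell H}(Z)>\beta/4$. Hence
$$\tfrac14\mathbf 1\{J_{v,H}(Z)>\beta\}\le\nu_{v,H}\{\omega:Z\in E_\omega\}\le\mathbf 1\{J_{v,4\ell H}(Z)>\beta/4\}+\delta. \tag{11}$$

Next, let $f(\omega,Z)$ be bounded, with $\mathbb E_Pe^{f(\omega,Z)}\le1$ for every $\omega$. Markov's inequality and the Donsker–Varadhan formula give, with probability at least $1-\delta$ and simultaneously for all $\nu$,
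$$n\,\mathbb E_\nu\mathbb E_{\widehat P}f\le \mathrm{KL}(\nu\|\nu_{0,0})+\ell .$$
Both $f=\mathbf 1_{E_\omega}-2P(E_\omega)$ and $f=P(E_\omega)/2-\mathbf 1_{E_\omega}$ qualify. So with probability at least $1-2\delta$, for both orderings $(P_1,P_2)$ of $(P,\widehat P)$ and all $\nu$,
$$\mathbb E_\nu P_1(E_\omega)\le2\,\mathbb E_\nu P_2(E_\omega)+\frac{2\,(\mathrm{KL}(\nu\|\nu_{0,0})+\ell)}n .$$
Combining this with (9) and (11), for all admissible $v$ and $H$,
$$P_1(J_{v,H}>\beta)\le8P_2(J_{v,4\ell H}>\beta/4)+\frac{C\ell}{n\beta}. \tag{12}$$

*Summing the levels.* For $J\in[0,1]$ and $J'\ge0$,
$$J\le\frac1n+\sum_{\beta\in\mathcal B}\beta\,\mathbf 1\{J>\beta\},\qquad \sum_{\beta\in\mathcal B}\beta\,\mathbf 1\{J'>\beta/4\}\le8J'.$$
Multiply (12) by $\beta$ and sum over the at most $\ell$ levels. This gives
$$\mathbb E_{P_1}J_{v,H}\le64\,\mathbb E_{P_2}J_{v,4\ell H}+\frac{C\ell^2}n\le\mathbb E_{P_2}J_{v,256\ell H}+\frac{C\ell^2}n,$$
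where the last step uses $\Delta_v\ge0$. Together with (8), this proves (1) in both directions. The total failure probability is at most $(2|\mathcal B|+1)\delta\le T\delta$. $\blacksquare$

## Appendix B. Lemma for Small Mean Shifts

**Lemma B.1.** Consider two laws $\mathbb P,\mathbb P'$ of a sequential experiment that differ only in the conditional means $m_i,m_i'$ of finitely many unit-variance Gaussian observations. Suppose that $\sum_i(m_i-m_i')^2\le1/(8\ell)$ on every history. Then every function $F$ of the history with values in $[0,F_{\max}]$ satisfies
$$\mathbb EF\le e\,\mathbb E'F+\delta F_{\max}.$$

**Proof.** Put $d_i=m_i-m_i'$. Under $\mathbb P$,
$$\log\frac{d\mathbb P}{d\mathbb P'}=\sum_id_i\xi_i+\frac12\sum_id_i^2,$$
where the $\xi_i$ are conditionally standard Gaussian and the $d_i$ are predictable. The first sum is sub-Gaussian with variance proxy $1/(8\ell)$, so it exceeds $1/2$ with probability at most $e^{-\ell}=\delta$. The second term is at most $1/2$. The likelihood ratio is therefore at most $e$ outside an event of $\mathbb P$-probability at most $\delta$. $\blacksquare$
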